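# Estimating the Degree Distribution from Biased Vertex Samples: Lower Bounds and Nearly Matching Algorithms for Sparse Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

The SADDLES algorithm of Eden, Jain, Pinar, Ron and Seshadhri estimates a degree distribution at all scales. On a sparse graph whose tail is bounded below by a power law with exponent $\gamma>2$, it makes $\widetilde O(n^{1-1/\gamma})$ queries. It assumes uniform random vertices. We determine how far this assumption can be relaxed, when vertices come from an unknown distribution within constant factors of uniform and the accuracy $\varepsilon$ is constant.

Explicit thresholds split the values of $\varepsilon$ into open intervals, numbered $k=1,2,\dots$. For each $k$ we define a fatness index $h_k$, where $h_1$ is essentially the $h$-index. For *every* sparse degree distribution, the graphs with that distribution up to constant factors have query complexity $\widetilde\Theta(n/h_k)$. For power laws this is $\widetilde\Theta(n^{1-1/\max(\gamma,k)})$.

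For connected sparse power-law graphs and $k>\gamma$, we prove a lower bound of $\Omega(n^{1-1/(\gamma+1-\gamma/k)})$. We also give an algorithm that makes $n^{1-1/(\gamma+1)+o(1)}$ queries on these graphs for every constant bias and accuracy. The two exponents meet as $\varepsilon\to0$. In that limit, any fixed bias costs exactly one unit of the tail exponent.

## 1 Introduction

A heavy tail makes a degree distribution look hard to sample, since the vertices that determine the tail are rare. Eden, Jain, Pinar, Ron and Seshadhri [1] showed that a heavy tail in fact helps. Their algorithm, SADDLES, approximates the whole distribution with $\widetilde O(n/h+m/z^2)$ queries, where the indices $h$ and $z$ grow with the fatness of the tail.

SADDLES starts from uniform random vertices. Its authors point out that these may be unavailable, and ask about weaker forms of access. A sampler built from a random walk, or from probing identifiers, may be only roughly uniform. If it can favor a vertex by 20%, then a count obtained by scaling up the sample can be wrong by 20%, however large the sample is.

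*How much bias can the vertex sampler have before the bounds of SADDLES are lost, and what replaces them afterwards?*

### 1.1 Problem description

The input is a simple graph $G=(V,E)$ with $n$ vertices, $m$ edges and no isolated vertices. It is *sparse* if $m=O(n)$. Write $d_v$ for the degree of $v$. For real $x>0$, let $N(x)$ be the number of vertices of degree at least $x$. As in [1], we call $N$ the complementary cumulative degree histogram (ccdh).

**Definition 1.1 ([1]).** A sequence $\widetilde N$ is an *$(\varepsilon,\varepsilon)$-estimate* if every integer $d\ge1$ satisfies
$$(1-\varepsilon)N((1+\varepsilon)d)\le\widetilde N(d)\le(1+\varepsilon)N((1-\varepsilon)d).$$

**The query model.** Fix $0<a<1<b$. There is an unknown distribution $p$ on $V$ with $a/n\le p(v)\le b/n$ for all $v$. The algorithm knows $n,a,b$ and has three queries.

- A *vertex query* returns an independent sample from $p$, called a *seed*.
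- A *neighbor query* at $v$ returns a uniform random neighbor of $v$.
- A *degree query* at $v$ returns $d_v$.

The last two apply only to vertices returned earlier, since an algorithm that could name every vertex could sample uniformly by itself. For uniform $p$ this is the Standard Model of [1].

Throughout, $a,b$ and $\varepsilon\in(0,1)$ are constants, and asymptotic notation hides dependence on them. Let $T_j$ be the Chebyshev polynomial of degree $j$, and put
$$\beta=\frac{b-a}{b+a},\qquad \varepsilon_j=\frac1{T_j(1/\beta)}.$$
Thus $\varepsilon_0=1$, $\varepsilon_1=\beta$, $\varepsilon_2=\beta^2/(2-\beta^2)$, and $\varepsilon_j$ decreases to zero.

**Definition 1.2.** The accuracy $\varepsilon$ has *order $k$* if $\varepsilon_k<\varepsilon<\varepsilon_{k-1}$.

### 1.2 Our contributions

- **A lower bound for every degree distribution.** We find the index $h_k$ that replaces the $h$-index at order $k$. Near every ccdh, $\Omega(n/h_k)$ seeds are necessary.
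- **A matching algorithm.** Given $h_k$ up to a constant factor, $\widetilde O(n/h_k)$ seeds suffice. On sparse graphs this also bounds the total number of queries.
- **The bias that power laws tolerate.** The exponent of SADDLES survives exactly when $k\le\gamma$. This remains true if the graph is promised to be connected.
- **Connectivity caps the loss.** On general sparse power-law graphs the exponent tends to $1$ as $\varepsilon\to0$. On connected ones it tends to $1-1/(\gamma+1)$. The main tool is a locally simulable walk, on any connected graph, in which all effective resistances are $n^{o(1)}$.

### 1.3 Theoretical results in detail

Following [1], a ccdh is *bounded below by a power law* with exponent $\gamma>2$ if $N(d)\ge\lfloor\tau n/d^{\gamma-1}\rfloor$ for all integers $d\geq1$. Here $\gamma$ and $\tau>0$ are constants known to the algorithm. Query complexity means the expected number of queries needed for an $(\varepsilon,\varepsilon)$-estimate with probability $2/3$.

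**Theorem 1.3.** *Let $\varepsilon$ have order $k$. Consider graphs of bounded average degree whose ccdh is bounded below by a power law with exponent $\gamma>2$.*

1. *The query complexity is $\widetilde\Theta(n^{1-1/\max(\gamma,k)})$.*
2. *On connected graphs it is $\widetilde\Theta(n^{1-1/\gamma})$ if $k\le\gamma$. If $k>\gamma$, it lies between*
$$\Omega\big(n^{1-1/(\gamma+1-\gamma/k)}\big)\quad\text{and}\quad n^{1-1/\min(k,\gamma+1)+o(1)}.$$

*The lower bounds hold for infinitely many $n$, once $\tau$ is small enough and the bound on the average degree is large enough. In part 2, these two constants depend only on $\gamma$.*

For example, take $\gamma=5/2$ and a bias of $\pm20\%$. Every $\varepsilon>1/49$ can be achieved at the SADDLES cost of $\widetilde O(n^{3/5})$. Just below $1/49$ the exponent jumps to $2/3$, and to at least $5/8$ on connected graphs. As $\varepsilon\to0$ it tends to $1$ in general and to $5/7$ on connected graphs.

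For general distributions we need indices. The $h$-index is the largest $d$ with $N(d)\ge d$. The $z$-index of [1] is given by $z^2=\min_{d:N(d)>0}dN(d)$.

**Definition 1.4.** For integers $d\ge1$, let $\mu_d=\max(1,N(d)/d)$. Define
$$h_k=\min_d\, d\,\mu_d^{1/k},\qquad z_k^2=\min_{d:N(d)>0}d\,N(d)^{1/k},\qquad g=\max\{d:N(d)\ge d^2\}.$$

Then $z_1=z$, and $h_1=\min_d\max(d,N(d))$, which is $h$ or $h+1$ [1].

**Definition 1.5.** A graph with ccdh $N'$ is *$C$-similar* to $G$ if $N(x)\le N'(x)\le C\,N(x/C)$ for all $x>0$.

**Theorem 1.6.** *Let $\varepsilon$ have order $k$.*

*(a) Suppose we are given $1\le H\le Z$ with $H\le h_k$ and $Z\le z_k^2$. With high probability, we can estimate every $N(d)$ within a factor $1\pm\varepsilon$, using $\widetilde O(n/H)$ vertex queries and $\widetilde O(n/H+m/Z)$ expected queries in total.*

*(b) There is a constant $C$ such that, for every $G$, the graphs $C$-similar to $G$ require $\Omega(n/h_k)$ vertex queries.*

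For $k=1$, part (a) is the bound of SADDLES. A graph $C$-similar to $G$ has at most $Cn$ vertices, at most $C^2m$ edges, and index at least $h_k(G)$. So (a) applies to the whole class in (b), with $H=Z=h_k(G)$ (see Claim 2.1). Up to logarithms, the theorem therefore determines the number of seeds at every density, and the total number of queries when $G$ is sparse.

**Theorem 1.7.** *Let $G$ be connected.*

*(a) Let $\varepsilon$ be any constant, and suppose we are given an integer $1\le S\le g$. With high probability, we can estimate every $N(d)$ within a factor $1\pm\varepsilon$, using $(m/S)\exp(O(\sqrt{\log n\log\log n}))$ expected queries.*

*(b) If $\varepsilon<\varepsilon_{k-1}$, the connected graphs $C$-similar to $G$ require $\Omega(n/g^{1+1/k})$ queries, for a constant $C$ independent of $G$.*

We do not determine the exact exponent for connected graphs at a fixed $k>\gamma$. We also leave open the total query count on dense graphs, and the behavior when $\varepsilon$ equals a threshold.

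### 1.4 Challenges and Main Idea

Bias can be learned only through collisions, and accuracy of order $k$ needs $k$-wise collisions. In a graph, seeds need not coincide in order to collide. It is enough that they land near each other.

An adversary therefore hides the vertices of degree about $d$ in components that are as small as possible. These are cliques of size about $d$, and there are about $N(d)/d$ of them. Hitting one of them $k$ times takes $n/(d\mu_d^{1/k})$ seeds. The algorithm must show that no other wiring is harder. For this we relay tokens through neighbors, so that each vertex of degree $d$ averages the bias of $\Omega(d)$ seeds and no seed has too much influence.

In a connected graph, one can hope to average the bias over much larger sets. An ordinary random walk is too slow for this, since on a path it takes $S^2$ steps to see $S$ vertices. Breadth-first search is fast, but it does not preserve the uniform distribution. We combine the two by jumping between vertices that lie in *each other's* balls of a given volume. The resulting walk is symmetric. On every connected sparse graph it spreads over $S$ vertices at an average cost of $Sn^{o(1)}$ queries.

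### 1.5 Related Work

Bishnu, Chanda and Mishra [2] prove a worst-case bound of $\widetilde\Theta(m/h)$ for the ccdh, in a model that also has uniform edge samples. Assadi and Nguyen [3] give optimal bounds for estimating the $h$-index itself. Both assume unbiased sampling. The cost of producing uniform vertices by crawling is studied in [4, 5] in terms of the mixing time. We assume nothing about mixing.

The closest work is that of Eden, Houen, Narayanan, Rosenbaum and Tětek [6], who estimate sums under the same kind of bias, with no graph present. Take $[a,b]=[1-\beta,1+\beta]$. They show that a sum of $n$ bits can be estimated within $\varepsilon n$ from $O(n^{1-1/k})$ samples when $\varepsilon\ge\beta^k$. They also show that $\Omega(n^{1-1/k})$ samples are needed when $\varepsilon$ is at most a small multiple of $\beta^{k-1}$.

The staircase in $k$ and the idea of combining collision counts are theirs. The case $d=1$ of our lower bound is essentially theirs too, apart from the exact thresholds. Their estimator uses $O(n/N(d)^{1/k})$ samples for $N(d)$. Using it for small $d$, and finding all vertices of large degree directly, gives the exponent $1-1/(\gamma+k-1)$ for power laws. Theorem 1.3 improves on this for every $k\ge2$.

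Moment matching for collision lower bounds goes back to Raskhodnikova, Ron, Shpilka and Smith [7]. Wu and Yang [8] use its duality with Chebyshev approximation. Reaching high-degree vertices through their neighbors, with weight $1/d_u$, is the idea of SADDLES.

Our jumps resemble the links based on group or ball size in small-world routing [9, 10]. Bukh and Dubroff [11] speed up random walks by occasional steering. We are not aware of an earlier form of the resistance bound in Lemma 6.1.

## 2 Preliminaries

We write $\Gamma(v)$ for the neighborhood of $v$. Our algorithms first estimate each $N(d)$ with success probability $5/6$. Taking medians over $O(\log n)$ independent runs then gives all values at once, with high probability.

### 2.1 More on fatness indices

**Claim 2.1.** *We have $h_k\le\min(h+1,z_k^2,n)$. If the ccdh is bounded below by a power law with exponent $\gamma$, then $h_k=\Omega(n^{1/\max(\gamma,k)})$ and $g=\Omega(n^{1/(\gamma+1)})$.*

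*Proof.* The first statement follows from $\mu_{h+1}=1$, from $\mu_d\le N(d)$ whenever $N(d)>0$, and from $\mu_1=n$.

Let $j=\max(\gamma,k)$. If $d^j\ge\tau n$, then $d\mu_d^{1/k}\ge(\tau n)^{1/j}$. Otherwise $\tau n/d^{\gamma-1}\ge1$, so $N(d)\ge\tau n/(2d^{\gamma-1})$ and
$$d\mu_d^{1/k}\ge d\mu_d^{1/j}\ge d\big(\tau n/(2d^\gamma)\big)^{1/j}\ge(\tau n/2)^{1/j}.$$
Finally, $d^{\gamma+1}\le\tau n$ implies $N(d)\ge d^2$. ∎

### 2.2 The thresholds

**Lemma 2.2.** *Let $k\ge1$.*

*(a) There is a polynomial $P(x)=\sum_{j=1}^k\alpha_jx^j$ with $|P(x)-1|\le\varepsilon_k$ on $[a,b]$.*

*(b) If $\varepsilon<\varepsilon_{k-1}$, there are finite multisets $X_+,X_-$ of numbers in $[a,b]$ such that*
$$\sum_{x\in X_+}x^i=\sum_{x\in X_-}x^i\quad(1\le i<k),\qquad(1-\varepsilon)|X_+|>(1+\varepsilon)|X_-|.$$

*Proof.* The map $\phi(x)=(a+b-2x)/(b-a)$ sends $[a,b]$ onto $[-1,1]$, and $\phi(0)=1/\beta$. For (a), take $P(x)=1-\varepsilon_kT_k(\phi(x))$.

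For (b) with $k=1$, take $X_+=\{1\}$ and $X_-=\emptyset$. Now let $k\ge2$. Given nodes $x_0<\dots<x_{k-1}$ in $[a,b]$, put $y_j=\prod_{i\ne j}x_i/(x_i-x_j)$, which has sign $(-1)^j$. Lagrange interpolation gives $\sum_jy_jf(x_j)=f(0)$ for every polynomial $f$ of degree below $k$. In particular, $\sum_jy_j=1$ and $\sum_jy_jx_j^i=0$ for $1\le i<k$.

Choose the nodes so that $\phi(x_j)=\cos(j\pi/(k-1))$. Taking $f=T_{k-1}\circ\phi$ gives $\sum_j|y_j|=1/\varepsilon_{k-1}<1/\varepsilon$. Move the nodes to nearby rationals in $[a,b]$, keeping $\sum_j|y_j|<1/\varepsilon$.

Let $q$ be a common denominator of the resulting $y_j$. Put $q|y_j|$ copies of $x_j$ into $X_+$ or $X_-$, according to the sign of $y_j$. The power sums agree, and $|X_+|-|X_-|=q>\varepsilon(|X_+|+|X_-|)$. ∎

## 3 The Main Lower Bound and the Hard Instances

All our lower bounds come from one statement.

**Theorem 3.1.** *Let $\varepsilon<\varepsilon_{k-1}$. There is a constant $C$ such that the following holds for every graph $G$ and every integer $1\le d\le h+1$, even if the algorithm knows $G$ and $d$.*

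1. *The graphs $C$-similar to $G$ require $\Omega(n/(d\mu_d^{1/k}))$ vertex queries.*
2. *If $G$ is connected, the connected graphs $C$-similar to $G$ require $\Omega(n/\max(d\mu_d^{1/k},\mu_d))$ queries.*

*The hard graphs have between $2n$ and $2n+O(d\mu_d)$ vertices, and at most $m+n+O(d^2\mu_d)$ edges.*

We first derive the lower bounds stated in the introduction.

*Proof of Theorems 1.6(b) and 1.7(b).* For the first, let $d$ attain the minimum defining $h_k$. Then $d\le h_k\le h+1$. For the second, take $d=g+1\le h+1$, for which $\mu_d\le d$. ∎

*Proof of Theorem 1.3.* The upper bounds follow from Theorems 1.6(a) and 1.7(a), together with Claim 2.1.

For the lower bounds, take a path on $n_0$ vertices and attach $\lfloor(n_0/i)^{1/(\gamma-1)}\rfloor$ leaves to its $i$th vertex. Since $\gamma>2$, this tree $G$ has $n=\Theta(n_0)$ vertices. It satisfies $N(d)\ge\lfloor n_0/d^{\gamma-1}\rfloor$ and $N(d)=O(n/d^{\gamma-1})$. Hence $h=\Theta(n^{1/\gamma})$ and $\mu_d=O(1+n/d^\gamma)$. Every graph $C$-similar to $G$ is sparse and bounded below by a power law.

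Taking $d=h+1$ in Theorem 3.1 gives $\Omega(n^{1-1/\gamma})$, for connected graphs as well. Taking $d=1$ gives $\Omega(n^{1-1/k})$ for general graphs.

For connected graphs and $k>\gamma$, put $\theta=1/(\gamma+1-\gamma/k)$ and $d=\lceil n^{\theta(1-1/k)}\rceil$. Then $d^\gamma=\Theta(n^{1-\theta})$, so $d\le h$ for large $n$. Both $\mu_d$ and $d\mu_d^{1/k}$ are $O(n^\theta)$, which gives the bound $\Omega(n^{1-\theta})$.

In both connected cases $d^2\mu_d=o(n)$. The hard graphs thus have $(2+o(1))n$ vertices and average degree at most $2+o(1)$, whatever $\varepsilon$ is. ∎

**The construction.** Take $X_+$ and $X_-$ from Lemma 2.2, and let $\kappa=|X_+|+|X_-|$. Choose an even constant $K$ with
$$(1-\varepsilon)K/2\ge\kappa+3,\qquad(1-\varepsilon)|X_+|>(1+\varepsilon)(|X_-|+1/K).\tag{1}$$
Put $s=Kd$ and $M=\lceil\mu_d\rceil\le2\mu_d$. Put $\ell=\lceil n/M\rceil+K's$ for a large integer constant $K'$. The graphs $G_+$ and $G_-$ are disjoint unions of three parts.

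- A copy of $G$, whose vertices have weight $1$.
- $M$ *blocks*. Each block has one *piece* of $s$ vertices for each element $x$ of $X_+$ or of $X_-$, and those vertices have weight $x$. In $G_+$, pieces from $X_+$ are cliques and pieces from $X_-$ are cycles. In $G_-$ the roles are exchanged.
- A path on $M\ell$ vertices, divided into one *segment* of $\ell$ vertices per block.

Let $n'$ be the total number of vertices. Give the path vertices the common weight that makes the total weight $n'$. This weight is within $\kappa(b-a)/K'$ of $1$, so it lies in $[a,b]$ for large $K'$. Let $p(v)$ be the weight of $v$ divided by $n'$. Finally, label the vertices by a uniformly random permutation.

For part 2 we use *anchored* versions of these graphs. Join one end of the path to a fixed vertex of $G$. Then, independently for each piece, join one of its vertices to a uniformly random vertex of its block's segment, called its *anchor*. If $G$ is connected, so are the anchored graphs.

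## 4 Analysis of the Hard Instances

The size bounds in Theorem 3.1 are immediate from the construction. The first two claims hold with or without anchors. In either case, path and cycle vertices have degree at most $\kappa+2$, clique vertices have degree $s-1$ or $s$, and degrees in $G$ increase by at most one.

**Claim 4.1.** *Both graphs are $C$-similar to $G$, for a constant $C$.*

*Proof.* Let $N'$ be either ccdh. Clearly $N'\ge N$. Since $d\mu_d=\max(d,N(d))\le n$, we have $n'=O(n)$. This settles $x\le\kappa+2$, because $N(x/C)=n$ when $C\geq\kappa+2$.

Let $x>\kappa+2$. The copy of $G$ contributes at most $N(x/2)$ to $N'(x)$. The cliques contribute only if $x\le Kd$, and then contribute at most $\kappa Ms\le2\kappa K\max(d,N(d))$. Since $d/2\le h$, we have $N(d/2)\ge h\ge d/2$. So the cliques contribute at most $4\kappa K\,N(d/2)\le4\kappa K\,N(x/(2K))$. ∎

**Claim 4.2.** *No sequence is an $(\varepsilon,\varepsilon)$-estimate for both $G_+$ and $G_-$, whatever their anchors.*

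*Proof.* Consider the value at $s/2$. By (1), we have $(1+\varepsilon)s/2\le s-1$. A valid value for $G_+$ is therefore at least $(1-\varepsilon)|X_+|Ms$.

Also, $(1-\varepsilon)s/2\ge\max(\kappa+3,d+1)$. A valid value for $G_-$ is therefore at most
$$(1+\varepsilon)\big(|X_-|Ms+N(d)\big)\le(1+\varepsilon)(|X_-|+1/K)Ms.$$
By (1), the two ranges are disjoint. ∎

The *pattern* of a block is the partition of the seeds landing in it according to their pieces, with each part marked "clique" or "cycle".

**Claim 4.3.** *Given that a block receives $i<k$ seeds, its pattern has the same law in $G_+$ and $G_-$.*

*Proof.* For a multiset $X$, let $S_X(i_1,\dots,i_e)$ be the sum of $x_1^{i_1}\cdots x_e^{i_e}$ over ordered choices of $e$ distinct members of $X$. Copies of a number count as distinct members. We have
$$S_X(i_1,\dots,i_e)=S_X(i_1,\dots,i_{e-1})\,S_X(i_e)-\sum_{j<e}S_X(i_1,\dots,i_j+i_e,\dots,i_{e-1}).$$
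By induction on $e$ and Lemma 2.2(b), $S_{X_+}$ and $S_{X_-}$ agree on all lists of positive integers with sum below $k$.

Consider a pattern whose clique parts have sizes $\mathbf i$ and whose cycle parts have sizes $\mathbf j$. Its probability in $G_+$ is
$$S_{X_+}(\mathbf i)\,S_{X_-}(\mathbf j)\big/\big(S_{X_+}(1)+S_{X_-}(1)\big)^i.$$
In $G_-$ the signs are exchanged, which leaves the value unchanged. ∎

*Proof of Theorem 3.1.* First take an algorithm that makes at most $Q$ vertex queries on the unanchored graphs, and draw the $Q$ seeds in advance. Define their *record* as follows. For each seed it gives the vertex, if the seed lies in $G$ or on the path, and otherwise the block. It also gives the pattern of every block.

All answers to the algorithm can be generated from the record without knowing the sign. To do so, create a clique or cycle for each part of each pattern, place the seeds of that part independently and uniformly in it, and assign random labels.

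Each block has the same mass in both graphs, and this mass is at most $b\kappa s/n$. Given the blocks of the seeds, the patterns are independent. By Claim 4.3, the two records can be coupled to agree unless some block receives at least $k$ seeds. That event has probability at most
$$M(Qb\kappa s/n)^k\le2\mu_d\,(Qb\kappa Kd/n)^k.$$
This is at most $1/20$ if $Q\le cn/(d\mu_d^{1/k})$, for a small constant $c$.

Now consider the anchored graphs, and let $Q$ bound the number of all queries. Define an *ideal* oracle, in which the edge from a piece to its anchor is inserted only when a seed first lands in that piece. Its answers can again be generated from the record without knowing the sign.

The real and ideal oracles can be coupled to agree until a degree or neighbor query is made at the anchor of a piece that has received no seed. In the ideal run, such anchors are uniform in their segments, independently of the history. Each query therefore hits one with probability at most $\kappa/\ell\le2\kappa\mu_d/n$. If also $Q\le cn/\mu_d$, the coupling fails with probability at most $1/20$ for each sign.

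In both parts, the algorithm's views of $G_+$ and $G_-$ are thus within total variation distance $3/20$.

Finally, suppose that an algorithm succeeds with probability $2/3$ and makes at most $Q/20$ of the counted queries in expectation. Stopping it when it would exceed $Q$ leaves a success probability of at least $2/3-1/20$. By Claim 4.2, its two views are then at distance at least $1/3-1/10>3/20$, a contradiction. ∎

## 5 The Matching Algorithm: RELAY

We now prove Theorem 1.6(a). Let $A$ be a large constant, and put
$$r=\lceil An/H\rceil,\qquad\rho=r/n,\qquad\sigma=H/Z\le1.$$
For each power of two $D<n$, let $V_D=\{u:D\le d_u<2D\}$. We query the degree of every vertex that is returned to us.

> **SPREAD$(w,D)$**
>
> 1. Create $D$ tokens that start at $w$. If $w\in V_D$, create $d_w$ more, each to start at an independent random neighbor of $w$.
> 2. Keep each token independently with probability $\sigma$. Make queries only for kept tokens.
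> 3. For a kept token starting at $v$, repeat the following until it is discarded or delivered. With probability $D/(D+d_v)$, discard it. Otherwise draw a random neighbor $u$ of $v$, and deliver the token to $u$ if $u\in V_D$.
> 4. For $u\in V_D$, let $Y_u$ be the number of tokens delivered to $u$, divided by $\sigma d_u$.

> **RELAY**
>
> 1. For each $D$ and each $i\le k$, run SPREAD$(w,D)$ on $r$ fresh seeds $w$. For $u\in V_D$, let $X_u^{(i)}$ be $n/r$ times the sum of the resulting values $Y_u$.
> 2. With $\alpha_j$ as in Lemma 2.2(a), output
> $$\widetilde N(d)=\sum_{u:d_u\ge d}\ \sum_{j=1}^k\alpha_j\prod_{i=1}^jX^{(i)}_u.$$

Only vertices that received a token contribute, so the output can be computed. If $N(d)=0$, the output is zero. The core bound is the following.

**Theorem 5.1.** *Let $\varepsilon>\varepsilon_k$. RELAY makes $O(r\log n)$ vertex queries, and $O(r(1+\sigma m/n)\log n)$ expected queries in total. If $d$ satisfies $H\le d\mu_d^{1/k}$ and $Z\le dN(d)^{1/k}$, then $\widetilde N(d)\in(1\pm\varepsilon)N(d)$ with probability at least $5/6$.*

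Theorem 1.6(a) follows by taking medians. To prove Theorem 5.1, fix $D$ and write $W(u,w)=\mathbf E[Y_u\mid w]$ for $u\in V_D$ and $w\in V$.

**Claim 5.2.** *We have*
$$\sum_wW(u,w)=1,\qquad W(u,w)\le3/D,\qquad\sum_uW(u,w)\le3.$$
*Summed over all $w\in V$, the expected number of neighbor queries of SPREAD$(w,D)$ is at most $4\sigma m$.*

*Proof.* Let $n_v=|\Gamma(v)\cap V_D|$. A kept token starting at $v$ is delivered to each neighbor in $V_D$ with probability $1/(D+n_v)$. It lasts $(D+d_v)/(D+n_v)$ rounds in expectation, so by Wald's identity it makes $d_v/(D+n_v)$ neighbor queries in Step 3.

Imagine running SPREAD once from every $w$. The expected number of kept tokens starting at $v$ is then $\sigma(D+n_v)$. Each $u\in V_D$ thus receives $\sigma$ tokens in expectation from each neighbor, which proves the identity. Step 3 makes $\sigma\sum_vd_v=2\sigma m$ neighbor queries in expectation, and placing the tokens takes at most as many.

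A single run creates at most $3D$ tokens. Each reaches a given $u$ with probability at most $\sigma/D$, reaches some vertex with probability at most $\sigma$, and contributes at most $1/(\sigma D)$. This gives the two inequalities. ∎

The identity shows that
$$x_u:=\mathbf E X_u^{(i)}=\sum_w np(w)W(u,w)\in[a,b].$$

**Lemma 5.3.** *For $U\subseteq V_D$ and $j\le k$,*
$$\operatorname{Var}\Big[\sum_{u\in U}\prod_{i\le j}X^{(i)}_u\Big]=O\Big(|U|\sum_{i=1}^k\Big[\frac{\min(|U|,D)}{(\rho D)^i}+\frac1{(\sigma\rho D)^i}\Big]\Big).$$

*Proof.* Given $w$, the tokens are independent and each is delivered at most once. Hence
$$\mathbf E[Y_uY_{u'}\mid w]\le W(u,w)W(u',w)+\mathbf 1_{u=u'}\frac{W(u,w)}{\sigma D}.$$
Put $\Psi(u,u')=(b/\rho)\sum_wW(u,w)W(u',w)$. The $r$ seeds of a batch are independent and $p\le b/n$, so
$$0\le\mathbf E[X_u^{(1)}X_{u'}^{(1)}]\le x_ux_{u'}+\Psi(u,u')+\mathbf 1_{u=u'}\frac b{\sigma\rho D}.\tag{2}$$
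By Claim 5.2, $\Psi(u,u')\le3b/(\rho D)$ and $\sum_{u'}\Psi(u,u')\le3b/\rho$. Therefore, for $i\ge1$,
$$\sum_{u'\in U}\Psi(u,u')^i\le\Big(\frac{3b}{\rho D}\Big)^i\min(|U|,D).\tag{3}$$
The batches are independent, so the variance equals
$$\sum_{u,u'\in U}\Big(\mathbf E[X_u^{(1)}X_{u'}^{(1)}]^j-(x_ux_{u'})^j\Big).$$
By (2), the binomial theorem and $x_u\le b$, each summand is at most a constant times $\sum_{i=1}^k\big(\Psi(u,u')^i+\mathbf 1_{u=u'}(\sigma\rho D)^{-i}\big)$. Now apply (3). ∎

*Proof of Theorem 5.1.* The query bounds follow from Claim 5.2 and $p\le b/n$.

Write $N=N(d)$, which is positive by the hypothesis on $Z$. The mean of $\widetilde N(d)$ is $\sum_{u:d_u\ge d}P(x_u)$, which lies in $(1\pm\varepsilon_k)N$.

For the variance, apply Lemma 5.3 to the sets $\{u\in V_D:d_u\ge d\}$. Their sizes add up to $N$, their estimates are independent, and they are empty unless $D>d/2$. The function $\min(N,D)/D^i$ is nonincreasing in $D$, and $\min(N,d)=N/\mu_d$. Hence
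$$\operatorname{Var}\widetilde N(d)=O\Big(N^2\sum_{i=1}^k\Big[\frac1{\mu_d(\rho d)^i}+\frac1{N(\sigma\rho d)^i}\Big]\Big).$$
The hypotheses give $\rho d\ge A\mu_d^{-1/k}$ and $\sigma\rho d\ge AN^{-1/k}$. Every denominator is therefore at least $A$. For large $A$, Chebyshev's inequality bounds the deviation from the mean by $(\varepsilon-\varepsilon_k)N$, with probability $5/6$. ∎

## 6 Connected Graphs

We now prove Theorem 1.7(a). Assume that $G$ is connected and $n\ge3$.

### 6.1 A walk with small resistances

Write $\operatorname{vol}(U)=\sum_{u\in U}d_u$, and let $\operatorname{Ball}(u,r)$ be the set of vertices within distance $r$ of $u$. A *budget* is a power of two $B$ with $1\le B\le2n^2$. Let $\mathcal B_B(u)$ be the largest ball around $u$ of volume at most $B$. It is empty if $d_u>B$.

Call $u$ and $v$ *$B$-mutual* if $v\in\mathcal B_B(u)$ and $u\in\mathcal B_B(v)$. For $u\ne v$, define
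$$c(u,v)=\mathbf 1_{uv\in E}+\sum_{B:\ u,v\text{ are }B\text{-mutual}}\frac{d_ud_v}{B^2}.$$
The *energy* of $f:V\to\mathbb R$ is $\mathcal E(f)=\sum_{\{u,v\}}c(u,v)(f(u)-f(v))^2$. The next lemma says that all effective resistances in this network are $n^{o(1)}$.

**Lemma 6.1.** *There is an explicit $\mathcal R=\exp(O(\sqrt{\log n\log\log n}))$, depending only on $n$, such that $(f(x)-f(y))^2\le\mathcal R\,\mathcal E(f)$ for all $f,x,y$.*

*Proof.* Fix $f$. Put $\Lambda=\exp(\sqrt{\ln n\ln\ln n})$ and $\lambda=14\ln n+7$. For $\eta>0$ and $\Phi\le n^2$, call $(x,y)$ an *$(\eta,\Phi)$-pair* if
$$|f(x)-f(y)|\ge\eta\quad\text{and}\quad\operatorname{vol}\big(\operatorname{Ball}(x,6\operatorname{dist}(x,y))\big)\le\Phi.$$
Such a pair can exist only if $\Phi\ge1$. We show that whenever one exists, at least one of the following holds:

- (i) $\mathcal E(f)\ge\eta^2/(256\Lambda^2)$;
- (ii) $\mathcal E(f)\ge\eta^2/(4\lambda)^2$;
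- (iii) there is an $(\eta/(4\lambda),\Phi/\Lambda)$-pair.

Let $r=\operatorname{dist}(x,y)$ and $\mathcal A=\operatorname{Ball}(x,2r)$. For every $u\in\mathcal A$,
$$\mathcal A\subseteq\operatorname{Ball}(u,4r)\subseteq\operatorname{Ball}(x,6r).$$
So any two vertices of $\mathcal A$ are $B$-mutual for the budget $B\in[\Phi,2\Phi)$. Let $\theta$ be a median of $f$ on $\mathcal A$, with vertices weighted by degree. Put
$$F=\{v\in\mathcal A:|f(v)-\theta|>\eta/4\}.$$

*Case 1: $\operatorname{vol}(F)\ge\Phi/\Lambda$.* For each $v\in F$, the vertices of $\mathcal A$ whose value is $\theta$ or lies on the opposite side of $\theta$ have volume at least $\operatorname{vol}(\mathcal A)/2$. Sum the energy over these pairs, each of which is counted at most twice. We get
$$\mathcal E(f)\ge\frac12\cdot\frac{\operatorname{vol}(F)\operatorname{vol}(\mathcal A)}{2B^2}\cdot\frac{\eta^2}{16}\ge\frac{\eta^2}{256\Lambda^2}.$$

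*Case 2: $\operatorname{vol}(F)<\Phi/\Lambda$.* Some $x'\in\{x,y\}$ has $|f(x')-\theta|\ge\eta/2$. Let $y'$ be a nearest vertex to $x'$ with $|f(y')-f(x')|\ge\eta/4$, and let $r'=\operatorname{dist}(x',y')$. The other member of the pair is a candidate for $y'$, so $r'\le r$. Every vertex at distance less than $r'$ from $x'$ therefore lies in $F$.

Take a shortest path $y'=v_0,v_1,\dots,v_{r'}=x'$. Descend from index $r'$ to index $0$ by steps
$$i\mapsto i-\max(1,\lfloor i/7\rfloor).$$
While $i\ge7$, a step multiplies $i$ by at most $13/14$. So there are at most $\lambda$ steps, and one of them, say from $v_i$, changes $f$ by at least $\eta/(4\lambda)$.

If this step has length one, it is an edge of $G$ and (ii) holds. Otherwise its length is $\lfloor i/7\rfloor$. Every vertex of $\operatorname{Ball}(v_i,6\lfloor i/7\rfloor)$ is within distance $r'-i+6i/7<r'$ of $x'$. This ball is thus contained in $F$, and (iii) holds.

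Now take any $x,y$ with $\eta=|f(x)-f(y)|>0$. They form an $(\eta,n^2)$-pair. We can pass to a new pair by (iii) at most $J=2\ln n/\ln\Lambda$ times, after which (i) or (ii) must hold. The lemma follows with $\mathcal R=256\Lambda^2(4\lambda)^{2J+2}$. ∎

Let *the walk* be the continuous-time Markov chain that jumps from $u$ to $v$ at rate $c(u,v)$. The rates are symmetric, so the walk is reversible with uniform stationary distribution.

**Claim 6.2.** *Started from a seed, the walk can be simulated for time $t$ with $O(1+t(m/n)\log^2n)$ expected queries.*

*Proof.* Knowing $d_v$, we can list $\Gamma(v)$ with $O(d_v\log n)$ expected neighbor queries, by coupon collecting. To find $\mathcal B_B(u)$, run breadth-first search, expanding a layer only while the current ball has volume at most $B$. This takes $O(B\log n)$ expected queries.

At a vertex $u$, move to a random neighbor at rate $d_u$. In addition, for each budget $B$, make the following attempt at rate $d_u/B$. Compute $\mathcal B_B(u)$ and choose a member $v$ with probability $d_v/B$, choosing none with the remaining probability. Then compute $\mathcal B_B(v)$, and move to $v$ if this ball contains $u$.

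The resulting jump rates are $c(u,v)$. The expected cost per unit time at $u$ is $O(d_u\log^2n)$. Since $p\le b/n$ and the uniform distribution is stationary, the law of the walk is pointwise at most $b/n$ at all times. ∎

### 6.2 Traces

Put $t=\mathcal RS$. A *trace from $w$* is generated as follows. Choose $s$ uniformly in $[0,t]$, and run two independent walks from $w$, for times $s$ and $t-s$. Let $\nu(v)$ be the total time they spend at $v$, divided by $t$. The trace is the probability vector $\nu$.

Write $\mathbf E_w$ for expectation over a trace from $w$. Write $\mathbf E_*$ for expectation when $\nu$ is the normalized occupation vector of a stationary walk on $[0,t]$.

**Claim 6.3.** *For every vertex $w$ and every bounded function $\psi$,*
$$\mathbf E_w[\psi(\nu)]=n\,\mathbf E_*[\nu(w)\psi(\nu)],\qquad\mathbf E_w\|\nu\|_2^2\le16/S.$$

*Proof.* Let $(\xi_s)$ be the stationary walk. Then
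$$n\,\mathbf E_*[\nu(w)\psi(\nu)]=\frac1t\int_0^t\mathbf E_*[\psi(\nu)\mid\xi_s=w]\,ds.$$
Given $\xi_s=w$, the reversed past and the future are independent walks from $w$. This proves the identity.

Let $L$ be the Laplacian with weights $c$, let $L^+$ be its pseudoinverse, and let $P_s=e^{-sL}$. By the spectral decomposition, $P_s(v,v)-1/n$ is nonnegative and integrates over $[0,\infty)$ to $L^+(v,v)$.

The function $f=L^+\mathbf 1_v$ has sum zero, and $\mathcal E(f)=f(v)=L^+(v,v)$. Apply Lemma 6.1 to $v$ and a vertex where $f\le0$. This gives $f(v)^2\le\mathcal Rf(v)$. Hence, for every $v$,
$$\int_0^tP_s(v,v)\,ds\le t/n+\mathcal R.$$

The squared norm of an unnormalized occupation vector is the measure of the pairs of times at which the walk is at the same vertex. For a walk of duration at most $t$ from any start, the Markov property bounds its expectation by $2t(t/n+\mathcal R)$. A trace is the sum of two such vectors, divided by $t$. So $\mathbf E_w\|\nu\|_2^2\le8(1/n+\mathcal R/t)\le16/S$. ∎

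Let $x(\nu)=n\sum_wp(w)\nu(w)\in[a,b]$ be the average bias along a trace. Write $\mathbf E_p$ for expectation over a trace from a seed. Averaging the identity of Claim 6.3 over $w\sim p$ gives
$$\mathbf E_p[\psi(\nu)]=\mathbf E_*[x(\nu)\psi(\nu)].\tag{4}$$
So the bias of the whole trace is the single number $x(\nu)$. We estimate it by collisions and divide it out.

### 6.3 The algorithm and its analysis

> **TRACE**
>
> 1. Draw a multiset $R$ of $r=\lceil An/S\rceil$ seeds.
> 2. Draw $q=\lceil An/S^2\rceil$ further seeds, and generate traces $\nu_1,\dots,\nu_q$ from them.
> 3. Let $\hat x_i$ be the point of $[a,b]$ nearest to $(n/r)\sum_{w\in R}\nu_i(w)$.
> 4. For $d\le S$, let $U_d=\{u:d_u\ge d\}$ and output $\widetilde N(d)=(n/q)\sum_i\nu_i(U_d)/\hat x_i$.
> 5. For $d>S$, use RELAY with $H=Z=S$ and any constant $k$ such that $\varepsilon_k<\varepsilon$.

*Proof of Theorem 1.7(a).* For $d>S$, either $N(d)=0$ or the hypotheses of Theorem 5.1 hold. Step 5 costs $O((m/S)\log n)$ expected queries.

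Let $d\le S$, and write $U=U_d$ and $N=|U|$. Since $S\le g$, we have $N\ge N(g)\ge S^2$. Consider the ideal estimate
$$I=\frac nq\sum_i\frac{\nu_i(U)}{x(\nu_i)}.$$
By (4), its mean is $n\,\mathbf E_*\nu(U)=N$. It is an average of $q$ independent terms in $[0,n/a]$. Therefore
$$\operatorname{Var}I\le\frac{nN}{aq}\le\frac{N^2}{aA}.$$

Given $\nu_i$, the quantity $(n/r)\sum_{w\in R}\nu_i(w)$ has mean $x(\nu_i)$ and variance at most $(bn/r)\|\nu_i\|_2^2$. Moving it into $[a,b]$ can only reduce its error. By (4) and both parts of Claim 6.3,
$$\begin{aligned}
\mathbf E|\widetilde N(d)-I|&\le\frac1a\sqrt{\frac{bn}r}\;\mathbf E_p\Big[\frac{n\,\nu(U)}{x(\nu)}\|\nu\|_2\Big]\\
&=\frac1a\sqrt{\frac{bn}r}\sum_{u\in U}\mathbf E_u\|\nu\|_2\ \le\ \frac{4N}a\sqrt{\frac bA}.
\end{aligned}$$
For large $A$, the inequalities of Chebyshev and Markov give $|\widetilde N(d)-N|\le\varepsilon N$ with probability $5/6$.

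Since $S^2\le n$, we have $q=O(n/S^2)$. By Claim 6.2, the expected cost of Steps 1–4 is
$$O\Big(\frac nS+\frac n{S^2}\cdot\mathcal RS\cdot\frac mn\log^2n\Big)=O\Big(\frac mS\,\mathcal R\log^2n\Big).$$
Taking medians over $O(\log n)$ runs completes the proof. ∎

## References

[1] T. Eden, S. Jain, A. Pinar, D. Ron, C. Seshadhri. Provable and practical approximations for the degree distribution using sublinear graph samples. WWW 2018. arXiv:1710.08607.

[2] A. Bishnu, D. Chanda, G. Mishra. On estimating degree distribution in streaming and query models. arXiv:2507.21784.

[3] S. Assadi, H.-A. Nguyen. Asymptotically optimal bounds for estimating H-index in sublinear time with applications to subgraph counting. arXiv:2209.08114.

[4] F. Chierichetti, A. Dasgupta, R. Kumar, S. Lattanzi, T. Sarlós. On sampling nodes in a network. WWW 2016.

[5] F. Chierichetti, S. Haddadan. On the complexity of sampling nodes uniformly from a graph. arXiv:1710.08815.

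[6] T. Eden, J. B. T. Houen, S. Narayanan, W. Rosenbaum, J. Tětek. Bias reduction for sum estimation. arXiv:2208.01197.

[7] S. Raskhodnikova, D. Ron, A. Shpilka, A. Smith. Strong lower bounds for approximating distribution support size and the distinct elements problem. *SIAM Journal on Computing*, 2009.

[8] Y. Wu, P. Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Annals of Statistics*, 2019.

[9] J. Kleinberg. Small-world phenomena and the dynamics of information. NIPS 2001.

[10] P. Fraigniaud, G. Giakkoupis. On the searchability of small-world networks with arbitrary underlying structure. STOC 2010.

[11] B. Bukh, Q. Dubroff. Faster random walks via infrequent steering. arXiv:2605.18712.
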